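# The Worst-Case Cost of Data Poisoning in Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification with finite VC dimension and enough data, adding an $\epsilon$ fraction of poisoned points costs the defender only $O(\epsilon)$ in test error. We show that this fails when there are many labels, and we determine what replaces it. Consider realizable learning of a class of DS dimension $d$ from $n$ clean examples of $b$ bits each, together with $m\le n$ examples chosen by an attacker who has seen the clean ones. For $d\ge 8$ and $b$ at least a large constant times $\log d$, the best possible expected test error on the hardest such class is, up to absolute constants,

$$\min\Big\{1,\ \frac{d+m+\min\{dm,\sqrt{dmb}\}}{n}\Big\}.$$

Against an attacker who cannot see the sample, the error is $O((d+m)/n)$. For separable multiclass SVMs with squared norm $d$ and $k$ labels, where $k$ exceeds a fixed power of $d$, the same formula holds up to a factor $\log n$, with $b$ replaced by $\log k$. For noisy labels, we give a test error certificate that uses only the poisoned data, and a defense with excess error $O(\epsilon d+\sqrt{d/n}\log n)$. Our attack runs in polynomial time; the matching defenses need not.

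## 1 Introduction

An attacker who can read a training set knows which points are in it, and may also know which plausible points are missing. It can then try to insert data that is harmless on the former and damaging on the latter. Such damage never appears in the training loss.

Steinhardt et al. (2017) called these *overfitting attacks*. Their certificates for data sanitization bound the worst-case training loss, and apply to the test loss under the assumption that the two are close. For binary linear classifiers they justified this by uniform convergence, and they listed multiclass classification as a natural extension. With many labels, however, learning can succeed long before uniform convergence holds (Daniely and Shalev-Shwartz, 2014). This is the situation in structured prediction, where a label is a long string.

How much can an overfitting attack achieve there, against the best defense? The existing tools leave a wide gap. Any defense loses about $\epsilon$ (Kearns and Li, 1993). Voting among models trained on small subsamples loses about $\epsilon d$, where $d$ is the dimension of the class (Hanneke et al., 2022). But voting protects against an attacker who is told the test point, so one might expect the factor $d$ to be unnecessary when the attacker must harm the whole test distribution at once.

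In this paper, we close the gap for realizable problems, in the worst case over classes. The answer depends on the number of bits $b$ in an example, and has three regimes:

| Example length | Minimax error (capped at a constant) |
|---|---|
| $b\le\max\{d/m,\,m/d\}$ | $(d+m)/n$ |
| $\max\{d/m,\,m/d\}\le b\le dm$ | $\sqrt{dmb}/n$ |
| $b\ge dm$ | $dm/n$ |

These rates are tight up to absolute constants when $d\ge8$ and $b\ge C_0\log d$ (Section 3). In the last regime, $m$ poisoned points divide the effective sample size by $m$, and voting is optimal.

We then consider two further settings. For multiclass SVMs on separable data, we show that the length of the input is irrelevant and only the length of the label matters. There, the better of voting and a data-dependent sanitization rule is optimal up to a factor $\log n$, provided there are enough labels (Section 4). For arbitrary label noise, we obtain excess error linear in $\epsilon d$, together with a certificate that can be evaluated at deployment time (Section 5).

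## 2 Problem Setting

Let $\mathcal X$ be a countable input space, $\mathcal Y$ a finite label set, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a class of predictors. For a distribution $p^*$ over examples $z=(x,y)$, write $\operatorname{err}(f)=\mathbf P_{p^*}[f(x)\ne y]$. We call $p^*$ *realizable* if some $h\in\mathcal H$ has zero error. Fix $n\ge2$ and $1\le m\le n$, and put $\epsilon=m/n$ and $N=n+m$. We use the game of Steinhardt et al. (2017):

- A clean dataset $\mathcal D_c$ of $n$ examples is drawn i.i.d. from $p^*$.
- The attacker inspects $\mathcal D_c$ and chooses a dataset $\mathcal D_p$ of $m$ arbitrary examples.
- The defender receives the multiset $\mathcal D_c\cup\mathcal D_p$ and returns a predictor $f$, not necessarily in $\mathcal H$.

The *minimax error* $\mathbf R(\mathcal H;n,m)$ is the infimum over defenders of the supremum of $\mathbf E\operatorname{err}(f)$ over realizable $p^*$ and attackers.

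**Remarks.** The attacker knows $p^*$ and the defender's algorithm, but sees neither the defender's coins nor the test point. The defender knows $\mathcal H$, $n$ and $m$, and has no oracle for $p^*$. An attacker is *oblivious* if $\mathcal D_p$ is independent of $\mathcal D_c$. Examples *have $b$ bits* if $|\mathcal X\times\mathcal Y|\le2^b$; we allow $1\le b\le\infty$. The symbols $c,C,C_0$ denote positive absolute constants, and $\lesssim$ hides one.

### 2.1 The DS Dimension and a Base Learner

A nonempty set $P\subseteq\mathcal Y^D$ is a *pseudo-cube* if, for every $v\in P$ and every coordinate $i$, some $v'\in P$ differs from $v$ exactly at $i$. The *DS dimension* of $\mathcal H$ is the largest $D$ such that the restriction of $\mathcal H$ to some $D$ inputs contains a pseudo-cube. It equals the VC dimension for two labels, and it characterizes multiclass learnability (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022).

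Our defenses for general classes are built from the following learner (proof in Appendix A).

**Lemma 1.** *Let $\mathcal H$ have DS dimension at most $d$, where $d\ge1$. There is a rule that maps examples $z_1,\dots,z_u$ and a seed $p\in[u+1]$ to a predictor $f$, with the following property. If $z_1,\dots,z_{u+1}$ are exchangeable and $p$ is independent and uniform, then*

$$\mathbf P[f(x_{u+1})\ne y_{u+1}]\le\frac{400\,(d+1+\mathbf E r)}{u+1},$$

*where $r$ is the least number of errors that a member of $\mathcal H$ makes on $z_1,\dots,z_{u+1}$.*

## 3 Attack, Defense, and the Minimax Error

Define

$$\Phi(n,m,d,b)=\min\Big\{1,\ \frac{d+m+\min\{dm,\sqrt{dmb}\}}{n}\Big\}.$$

**Theorem 1.**

*(a) If $\mathcal H$ has DS dimension at most $d$, where $d\ge1$, and examples have $b$ bits, then $\mathbf R(\mathcal H;n,m)\le C\,\Phi(n,m,d,b)$. Against oblivious attackers, expected error $C(d+m)/n$ is achievable on every realizable distribution.*

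*(b) If $d\ge8$ and $C_0\log d\le b<\infty$, there is a class $\mathcal H$ with DS dimension at most $d$ and $b$-bit examples such that $\mathbf R(\mathcal H;n,m)\ge c\,\Phi(n,m,d,b)$ for all $n$ and $m$.*

Since $\Phi$ is constant in $b$ once $b\ge dm$, the theorem also settles the case of unbounded example length.

### 3.1 The Attack: Forging a Cluster

In the hard class, an input is a list of candidate labels, and a hypothesis is a small set of good labels. Fix integers $g,L\ge1$ and let

$$\mathcal X=([g]\times\mathbb F_2^L)\cup\{x_0\},\qquad \mathcal Y=([g]\times\mathbb F_2^L)\cup\{\bot\}.$$

We call the first coordinate the *block*. The list of the input $(\beta,a)$ is $\{(\beta,y):a\cdot y=1\}$, and the list of $x_0$ is empty. For a set $G$ of at most $g$ labels, $h_G(x)$ is the lexicographically first member of $G$ in the list of $x$, or $\bot$ if there is none. Let $\mathcal H_{g,L}$ consist of these predictors. We call $(x_0,\bot)$ the *null* example.

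**The distribution.** Choose integers $t,K\ge1$ and $s\ge0$, and set

$$q=\min\Big\{\frac{s+1}{4n},\ \frac1{t(K+1)}\Big\}.$$

For each block $\beta\in[t]$, independently draw a uniformly random linearly independent tuple $y_{\beta1},\dots,y_{\beta K}\in\mathbb F_2^L$. These vectors define $p^*$ as follows. A draw receives each *tag* $(\beta,j)\in[t]\times\{0,\dots,K\}$ with probability $q$, and is otherwise untagged. For $j\ge1$, tag $(\beta,j)$ produces the example $((\beta,a),(\beta,y_{\beta j}))$, with $a$ uniform subject to

$$a\cdot y_{\beta i}=\mathbf 1[i=j]\qquad(i=1,\dots,K).$$

All other draws are null. Let $N_{\beta j}$ be the number of clean draws with tag $(\beta,j)$. The attacker can sample the tags of the null examples from their conditional law, so we treat all tags as known to it.

> **Algorithm 1** (forging attack).
>
> **For** each block $\beta\in[t]$ with $N_{\beta0}\le s$:
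>
> 1. Draw $y_{\beta0}$ uniformly among the vectors orthogonal to every clean input in block $\beta$.
> 2. If $y_{\beta0},\dots,y_{\beta K}$ are linearly independent, insert $N_{\beta0}$ examples $((\beta,a),(\beta,y_{\beta0}))$. Draw each $a$ independently and uniformly subject to $a\cdot y_{\beta i}=\mathbf 1[i=0]$ for $i=0,\dots,K$.
>
> **Output** the inserted examples, padded with null examples to size $m$.

The attack needs only Gaussian elimination. Its forged label appears in no clean training list, but it appears in half of the test lists of its block. On such a test input the defender sees two labels that are equally well supported by the data, and cannot tell which was forged.

**Proposition 1.** *Suppose $tK\le g$, $ts\le m$ and $L\ge5(K+1)(s+1)+6$. Then $p^*$ is realizable by $\mathcal H_{g,L}$. Under Algorithm 1, and averaging over the choice of $p^*$, every defender has*

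$$\mathbf E\operatorname{err}(f)\ge\frac1{40}\min\Big\{1,\ \frac{tK(s+1)}n\Big\}.$$

Taking $K\approx d/t$ and $s\approx m/t$ gives error about $dm/(tn)$. The condition on $L$ then requires $t\gtrsim\sqrt{dm/b}$, which explains the form of $\Phi$. Appendix B proves the proposition and Theorem 1(b).

### 3.2 The Defenses: Voting and Subsampling

Let $A$ be a uniformly random ordered tuple of $u$ distinct training indices, together with a uniform seed. Let $f_A$ be the predictor that Lemma 1 builds from it. The *voting defense* predicts the most likely value of $f_A(x)$ over the choice of $A$. The *subsampling defense* draws one $A$ and returns $f_A$.

**Proposition 2.** *Under the assumptions of Theorem 1(a), the following hold for every realizable $p^*$ and every attacker.*

*(i) Voting with $u=\lfloor N/(4m)\rfloor$ has expected error $\lesssim dm/n$.*

*(ii) If $b<\infty$, subsampling with $u\le n/2$ has expected error*

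$$\lesssim\frac d{u+1}+\frac mn+\frac{umb}{n^2}.$$

*Against an oblivious attacker, (ii) holds for any $b$ without the last term.*

The idea behind (ii) is that only about $um/n$ poisoned examples reach the learner, so the attacker controls about $umb/n$ bits of the predictor. The predictor must nevertheless be accurate on the remaining training data, because the attacker could not foresee which points would be left out. Those points therefore act as a validation set of size about $n$, although the defender never looks at them. The proof is in Appendix C.

Setting $u=\lfloor\min\{n/2,\ n\sqrt{d/(mb)}\}\rfloor$ in (ii) gives error $\lesssim(d+m+\sqrt{dmb})/n$. Together with (i), and with $u=\lfloor n/2\rfloor$ in the oblivious case, this proves Theorem 1(a).

**The price of a public dataset.** Suppose we want error $\alpha\epsilon$ for a fixed $\alpha\ge3C$, in the setting of Theorem 1(b), with $d>\alpha/c$ and $\epsilon<c/\alpha$. Against an oblivious attacker, $n\ge d/\epsilon$ suffices. Against an attacker who reads the sample, $n\ge db/\epsilon$ suffices and $n\ge(c/\alpha)^2db/\epsilon$ is necessary. Revealing the sample can thus multiply the data requirement by the length of an example, whatever the defense.

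## 4 Multiclass SVMs

Real-valued features can carry unboundedly many bits, so the bound for subsampling says nothing about them. We now show that under a margin assumption, the attacker cannot use those bits.

Let $|\mathcal Y|=k\ge2$, and let $\phi(x,y)$ be a feature map into a Euclidean space of any finite dimension, with $\|\phi(x,y)\|_2\le1/2$. Define the margin and the hinge loss by

$$\mu(\theta;x,y)=\min_{y'\ne y}\langle\theta,\phi(x,y)-\phi(x,y')\rangle,\qquad \ell(\theta;z)=\max\{0,1-\mu(\theta;z)\}.$$

Call $p^*$ *$d$-separable* if some $\theta^*$ with $\|\theta^*\|_2^2\le d$ has $\mu(\theta^*;z)\ge1$ almost surely. Let $\mathbf R(\phi,d;n,m)$ be the minimax error over such distributions.

**Theorem 2.** *For every such $\phi$ and every $d\ge1$,*

$$\mathbf R(\phi,d;n,m)\le C\log n\cdot\Phi(n,m,d,\log_2k).$$

*If $d\ge8$ and $k\ge d^{C_0}$, there is a feature map for which $\mathbf R(\phi,d;n,m)\ge c\,\Phi(n,m,d,\log_2k)$ for all $n$ and $m$.*

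When $\log_2 k\ge dm$, voting attains the upper bound. Otherwise we use a sanitization rule. For a set $W$ of training indices and a weight $0<\kappa\le1/4$, let

$$J(W)=\min_\theta\ \tfrac12\|\theta\|_2^2+\kappa\sum_{i\in W}\ell(\theta;z_i),$$

and let $\theta_W$ be the minimizer. Let $\bar J(W)$ be the average of $J(W\cap A)$ over all subsets $A\subseteq[N]$.

> **Algorithm 2** (sanitized SVM).
>
> 1. Choose $W\subseteq[N]$ minimizing $\bar J(W)+\kappa(N-|W|)$.
> 2. Draw $A\subseteq[N]$ uniformly, and predict the highest-scoring label under $\hat\theta=\theta_{W\cap A}$.

The first step discards any group of points that raises the objective by more than $\kappa$ per point. By strong convexity, the surviving poisoned points move the model by only $\sqrt{2\kappa m}$ in root mean square. A displacement of this size carries about $\kappa m\log(kn)$ useful bits, while regularization costs about $d/\kappa$ errors. Balancing the two gives the theorem (Appendix D).

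**Training loss is not a valid certificate here.** Restrict the model to the ball of radius $\sqrt d$ and let every example be feasible. Evaluating at $\theta^*$ shows that the minimax training loss of Steinhardt et al. (2017) is at most $\epsilon(1+\sqrt d)$. Now take $d=\lceil1/\epsilon\rceil\ge8$ and $k\ge\max\{2^{dm},d^{C_0}\}$. This bound is $O(\sqrt\epsilon)$, yet by Theorem 2 every defender can be driven to test error at least $c$. Their assumption that training and test loss are close therefore fails in this regime.

## 5 Certificates Without Clean Data

We now drop realizability, and look for a training statistic that does control the test error. Let $D=8000d$. A *voter* is a tuple of $D$ training indices, possibly with repeats, together with a seed. It defines a predictor through Lemma 1. An *ensemble* $Q$ is a distribution over voters. Let $v_Q(x,y)$ be the probability that a voter predicts $y$ on $x$, and let $f_Q$ predict the label with the largest vote.

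Call $Q$ *spread* if each training index occurs at most $1/(10m)$ times in a random voter, in expectation. Our statistic is

$$F(Q)=\#\{i\in[N]:v_Q(z_i)<0.9\}.$$

Both $F(Q)$ and the spread condition are determined by the poisoned dataset.

**Theorem 3.** *Let $\mathcal H$ have DS dimension at most $d$, where $d\ge1$ is an integer. Let $p^*$ be arbitrary, and assume $10Dm\le n$.*

*(a) Fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D_c$, simultaneously for all $\mathcal D_p$ of size $m$ and all spread ensembles $Q$,*

$$\operatorname{err}(f_Q)\le(1+\lambda)\frac{F(Q)}n+C\,\frac{d\log^2n+\log(1/\delta)}{\lambda n}.$$

*(b) If $Q$ minimizes $F$ among spread ensembles, then against every attacker,*

$$\mathbf E\operatorname{err}(f_Q)\le\inf_{h\in\mathcal H}\operatorname{err}(h)+C\big(\epsilon d+\sqrt{d/n}\,\log n\big).$$

The proof is in Appendix E. Neither bound depends on the example length or the number of labels. By Theorem 1(b), no bound with this property can improve the term $\epsilon d$.

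## 6 Related Work

Learning with adversarial examples in the training set goes back to Kearns and Li (1993) and Bshouty et al. (2002); see Blanc (2026) for optimal constants. For binary classes, uniform convergence gives error $O((m+d\log n)/n)$ whatever the example length. The amplification in Theorem 1 thus requires many labels.

Voting defenses are due to Levine and Feizi (2021) and Jia et al. (2021). For *targeted* attacks, where the attacker knows the test point, Hanneke et al. (2022) proved that the realizable rate is $\Theta(\epsilon d)$, and Wang et al. (2022) conjectured a general law of this form. Proposition 2(i) is essentially the argument of Hanneke et al. Our lower bound shows that the same rate can be forced without knowledge of the test point. In the agnostic binary case, the targeted rate is $\tilde\Theta(\sqrt{\epsilon d})$ (Chornomaz et al., 2025), whereas Theorem 3 gives a linear rate for untargeted attacks with any number of labels.

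Subsampling was proposed as a defense against attackers who read the sample by Blanc et al. (2022) and Blanc and Valiant (2025). The latter show, for general statistical tasks, that an overhead polynomial in the sample size and the example length suffices. Their lower bound in terms of example length concerns the subsampling reduction itself. Separations between the two kinds of attacker are also known for feature selection (Deng et al., 2021) and distribution learning (Lechner et al., 2025). Larsen et al. (2026) study adaptive insertions that are correctly labeled. We are not aware of earlier matching bounds for multiclass classification.

Several of our tools are borrowed. The class $\mathcal H_{g,L}$ is a linear-algebraic relative of the first Cantor class of Daniely and Shalev-Shwartz (2014). Lemma 1 applies one-inclusion prediction (Haussler et al., 1994) to a Hamming neighborhood of the class, in the spirit of Long (1999). It rests on the density theorem of Pabbaraju (2026), which builds on Hanneke et al. (2026). Without its averaging step, Algorithm 2 is the truncated-hinge SVM of Xu et al. (2006). Its analysis uses ideas from resilience (Steinhardt et al., 2018), stability (Bousquet and Elisseeff, 2002) and PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Theorem 3 combines smooth boosting (Servedio, 2003) with the minimax compression argument of Moran and Yehudayoff (2016).

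## 7 Discussion

We have determined how much an untargeted poisoning attack can cost in realizable multiclass learning, in the worst case over classes. Particular classes may be far more resilient, and we do not characterize them individually. Our lower bounds also use an attacker who knows $p^*$, and they do not apply to defenders with oracle access to it.

Two further questions remain. First, Theorem 2 replaces the length of an example by the length of a label. We do not know whether this is possible for every class of DS dimension $d$. Second, our upper bounds are statistical. Algorithm 2 searches over subsets of the data, and the learner of Lemma 1 can take exponential time. It would be useful to know when the middle regime $\sqrt{dmb}/n$ can be reached efficiently.

## References

G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.

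G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

N. Bshouty, N. Eiron, and E. Kushilevitz. PAC learning with nasty noise. *Theoretical Computer Science*, 2002.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

B. Chornomaz, Y. Koren, S. Moran, and T. Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv, 2025.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, and A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. *NeurIPS*, 2021.

S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.

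S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv, 2026.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

J. Jia, X. Cao, and N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*, 2021.

M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 1993.

J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.

K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

T. Lechner, A. Bie, and G. Kamath. On the learnability of distribution classes with adaptive adversaries. *ICML*, 2025.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.

P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

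S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv, 2026.

R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

J. Steinhardt, P. W. Koh, and P. Liang. Certified defenses for data poisoning attacks. *NIPS*, 2017.

W. Wang, A. Levine, and S. Feizi. Lethal dose conjecture on data poisoning. *NeurIPS*, 2022.

L. Xu, K. Crammer, and D. Schuurmans. Robust support vector machine training via convex outlier ablation. *AAAI*, 2006.

## A Proof of Lemma 1

We may take $d$ to be an integer. View $V\subseteq\mathcal Y^M$ as a class on the domain $[M]$, and write $V_{-i}$ for its projection with coordinate $i$ deleted. A projection of a pseudo-cube is again a pseudo-cube. The following fact is due to Pabbaraju (2026), building on Hanneke et al. (2026). We include the short argument for completeness.

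**Fact.** *If $V\subseteq\mathcal Y^M$ has DS dimension at most $d$, there are rules for guessing each coordinate from the others such that, on every $v\in V$, at most $d$ guesses are wrong.*

*Proof.* We first show, by induction on $M$, that $\mathbb R^V$ is spanned by functions of at most $d$ coordinates. This is clear if $M\le d$. Otherwise no subset of $V$ is a pseudo-cube. We can then order $V$ so that each $v$ has a coordinate $i$ for which no later vector agrees with $v$ outside $i$. The corresponding indicators $w\mapsto\mathbf 1[w_{-i}=v_{-i}]$ form a triangular system, so they span $\mathbb R^V$. Each is a function on some $V_{-i}$, to which the induction hypothesis applies.

Choose a basis of functions of at most $d$ coordinates. At most $|V_{-i}|$ of its members ignore coordinate $i$, so $\sum_i|V_{-i}|\ge(M-d)|V|$. The same inequality holds for every subset of $V$. By Hall's theorem, we can assign each $v\in V$ at least $M-d$ of its pairs $(i,v_{-i})$, with no pair assigned twice. Given such a pair, guess the $i$th coordinate of the vector to which it is assigned. ∎

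Fix a sequence of inputs. Let $V_r$ be the set of label vectors within Hamming distance $r$ of the labeling by some $h\in\mathcal H$.

**Claim.** *$V_r$ has DS dimension less than $M=200(d+r)$.*

*Proof.* Otherwise the projection of $V_r$ to some $M$ coordinates contains a pseudo-cube $P$. For each set $R$ of $r$ coordinates, let $P_R$ consist of the vectors in $P$ that agree with some $h\in\mathcal H$ outside $R$. These sets cover $P$, and each has DS dimension at most $d+r$.

Reveal the coordinates of a uniformly random $v\in P$ in a uniformly random order. At step $j$, *expert* $R$ guesses the next coordinate by applying the Fact to the projection of $P_R$ onto the set of the first $j$ coordinates. We count mistakes only at steps $j>M/2$.

For fixed $v\in P_R$, expert $R$ errs at step $j$ with probability at most $(d+r)/j$. It therefore makes at most $d+r$ mistakes in expectation. By Markov's inequality, with probability at least $1/2$ some expert makes at most $M/8$ mistakes.

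On the other hand, given all the other coordinates, each coordinate of $v$ is uniform on at least two values. So every guess is wrong with probability at least $1/2$, conditional on the past. By Hoeffding's inequality, a fixed expert makes at most $M/8$ mistakes with probability at most $e^{-M/16}$. A union bound gives

$$\tfrac12\le\binom Mr e^{-M/16}\le(200e)^{M/200}e^{-M/16}\le e^{-6},$$

a contradiction. ∎

We can now define the learner. Let $\hat r$ be the least number of errors of a member of $\mathcal H$ on $z_1,\dots,z_u$. Given a test input, insert it at position $p$ of the training sequence, and guess its label using the Fact for $V_{\hat r+1}$.

Fix a full labeled sequence whose least number of errors is $r$. Whichever position is held out, $\hat r+1\in\{r,r+1\}$, and the label vector lies in both $V_r$ and $V_{r+1}$. Hence at most $200(d+r)+200(d+r+1)$ positions are guessed wrongly. By exchangeability, $p$ is uniform and independent of the full sequence. The lemma follows. ∎

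## B Proof of Proposition 1 and Theorem 1(b)

**Proof of Proposition 1.** The distribution is realized by $G=\{(\beta,y_{\beta j}):\beta\in[t],\,j\in[K]\}$. The attack inserts at most $ts\le m$ non-null examples.

Condition on the test example having tag $(\beta,j)$ with $j\ge1$, and call its input $a^*$. We drop $\beta$ from the notation. Attach the forged inputs, in order, to the draws with tag $0$, and let $n'=N_0+\dots+N_K$. An *outcome* specifies the tags, the vectors $y_0,\dots,y_K$, the training inputs of the block, $a^*$, and all variables of the other blocks. Call an outcome *ambiguous* if:

1. $N_0\le s$ and $N_j\le s$;
2. $y_0,\dots,y_K$ are linearly independent;
3. the $n'$ training inputs of the block are linearly independent;
4. $a^*\cdot y_0=1$.

*Ambiguous outcomes are likely.* Each $N_i$ has mean at most $(s+1)/4$. By Markov's inequality, condition 1 fails with probability at most $1/2$, and $n'>4(K+1)(s+1)$ with probability at most $1/16$. Fix tags for which neither happens, so that $n'\le L-K-7$.

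The vector $y_0$ is uniform on a space of dimension at least $L-n'$. Condition 2 therefore fails with probability at most $2^{K+n'-L}\le2^{-7}$. Each training input, when drawn, is uniform on an affine space of dimension at least $L-K-1$. The chance that one of them lies in the span of the earlier ones is at most $2^{n'+K+1-L}\le2^{-6}$.

Conditions 1–3 thus hold with probability more than $2/5$. Given these, condition 4 holds with probability exactly $1/2$. So an outcome is ambiguous with probability at least $1/5$.

*Ambiguous outcomes come in indistinguishable pairs.* Fix an ambiguous outcome, and let $n_c=n'-N_0$. Given the tags and $y_1,\dots,y_K$, the clean inputs, $y_0$, the forged inputs and $a^*$ have joint probability

$$2^{-(L-K)n_c}\cdot2^{-(L-n_c)}\cdot2^{-(L-K-1)N_0}\cdot2^{-(L-K)}=2^{-(L-K-1)n'-2L+K}.$$

This depends on the tags only through $n'$.

Now exchange $y_0$ with $y_j$, and exchange the training tags $0$ and $j$. Every training input with tag $i$ satisfies $a\cdot y_{i'}=\mathbf 1[i=i']$ for all $i'\in\{0,\dots,K\}$. The test input has inner product $1$ with $y_0$ and $y_j$, and $0$ with the rest. The exchange therefore gives another ambiguous outcome.

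The two outcomes have equal probability, by the display above, the symmetry of the tag distribution, and the uniformity of $y_1,\dots,y_K$. They have the same training multiset and the same test input, but different test labels. So the defender errs on at least half of the probability mass of the ambiguous outcomes.

Summing over test tags gives $\mathbf E\operatorname{err}(f)\ge tKq/10$. Finally, $tKq\ge\frac14\min\{1,tK(s+1)/n\}$. ∎

**The dimension of the class.** Consider the learner that outputs $h_{G'}$, where $G'$ is the set of labels other than $\bot$ seen in training. On data labeled by $h_G$ we have $G'\subseteq G$, so it errs only if the true label lies in $G\setminus G'$. It therefore makes at most $g$ leave-one-out errors. On a uniformly random member of a pseudo-cube with $M$ coordinates, any learner makes at least $M/2$ such errors in expectation. Hence $\mathcal H_{g,L}$ has DS dimension at most $2g$.

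**Choice of parameters.** Suppose $L\ge26$, and let $B=\lfloor(L-6)/20\rfloor\ge1$. We obtain three lower bounds.

First, the choice $t=g$, $K=1$, $s=0$ gives error $\gtrsim\min\{1,g/n\}$.

Second, we use the argument of Kearns and Li (1993). Fix an input and two labels in its list, and let $G$ consist of a uniformly random one of them. Use two tags, each of probability $q=(m+1)/(4n)$. The first produces this input with its true label, and all other draws are null. If the second tag occurs at most $m$ times, the attacker inserts that many copies of the input with the other label. With probability at least $1/2$ both counts are at most $m$. Exchanging the tags and the labels then shows that the error is at least $q/4\gtrsim m/n$.

Third, let $t=\lceil\sqrt{gm/B}\rceil$. If $t>\min\{g,m\}$, then $\sqrt{gmB}<\max\{g,m\}$, and the first two bounds already cover this term. Otherwise take $K=\lfloor g/t\rfloor$ and $s=\lfloor m/t\rfloor$. Then $(K+1)(s+1)\le4Ks\le4B$, so Proposition 1 applies, and

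$$tKs\ge\frac{gm}{4t}\ge\frac18\min\{gm,\sqrt{gmB}\}.$$

Together these give

$$\mathbf R(\mathcal H_{g,L};n,m)\gtrsim\Phi(n,m,g,L).\tag{1}$$

For Theorem 1(b), take $g=\lfloor d/4\rfloor-1\ge d/12$ and $L=\lfloor b/4\rfloor$. If $C_0$ is large enough, then $L\ge26$ and $|\mathcal X\times\mathcal Y|\le(d2^L)^2\le2^b$. ∎

## C Proof of Proposition 2

From here on, we number the clean examples $1,\dots,n$ and the poisoned ones $n+1,\dots,N$. The numbering is used only in the analysis. We need a standard PAC-Bayes compression inequality (see Catoni, 2007).

**Lemma 2.** *Let $\pi$ be a fixed distribution over descriptions $\omega$. Each description specifies a set $I_\omega\subseteq[n]$, and a set of examples $E_\omega$ that depends on the clean data only through $(z_i)_{i\in I_\omega}$. For each $\lambda>0$ there is a function $Z\ge0$ of the clean data, with $\mathbf P[Z>x]\le e^{-x}$ for $x\ge0$, such that for all distributions $\nu$,*

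$$(1-e^{-\lambda})\,\mathbf E_\nu\big[(n-|I_\omega|)\,p^*(E_\omega)\big]\le\lambda\,\mathbf E_\nu\,\#\{i\in[n]\setminus I_\omega:z_i\in E_\omega\}+\mathrm{KL}(\nu\|\pi)+Z.$$

*Proof.* Let

$$X_\omega=(1-e^{-\lambda})(n-|I_\omega|)\,p^*(E_\omega)-\lambda\,\#\{i\in[n]\setminus I_\omega:z_i\in E_\omega\}.$$

A Bernoulli variable $Y$ with mean $p$ has $\mathbf Ee^{-\lambda Y}\le e^{-(1-e^{-\lambda})p}$. Conditioning on the examples in $I_\omega$ therefore gives $\mathbf Ee^{X_\omega}\le1$. Set $Z=\max\{0,\ln\mathbf E_\pi e^{X_\omega}\}$. The tail bound is Markov's inequality, and the main inequality is the Donsker–Varadhan inequality. ∎

In particular, $\mathbf EZ\le1$.

**Voting.** The tuple $A$ contains a poisoned index with probability at most $um/N\le1/4$. If the vote is wrong on an example, then $f_A$ is wrong on it with probability at least $1/2$. So with probability at least $1/4$, $A$ is clean and $f_A$ is wrong. Each fixed clean tuple consists of i.i.d. realizable examples. By Lemma 1 and Markov's inequality, the expected error is at most $4\cdot800d/(u+1)\lesssim dm/n$.

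**Subsampling.** Condition on the poisoned dataset, and extend $A$ by one further uniformly random unused index. The resulting sequence is exchangeable and has $\mathbf Er\le(u+1)m/N$. By Lemma 1, the expected number of errors of $f_A$ on the unused training points is

$$\lesssim\frac{nd}{u+1}+m.\tag{2}$$

Next condition instead on $A$, which is independent of the data. Let $m_A$ be its number of poisoned indices. A description lists the values of these $m_A$ examples. Let $I_\omega$ be the clean indices of $A$, and let $E_\omega$ be the error set of the resulting predictor.

Apply Lemma 2 with $\lambda=1$, with $\pi$ uniform, and with $\nu$ concentrated on the attacker's actual choice. Then $\mathrm{KL}(\nu\|\pi)\le m_Ab$ and $n-|I_\omega|\ge n/2$. Taking expectations, and using (2) and $\mathbf Em_A\le um/n$, we get

$$n\,\mathbf E\operatorname{err}(f_A)\lesssim\frac{nd}{u+1}+m+\frac{umb}n.$$

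If the attacker is oblivious, we may also condition on $\mathcal D_p$. There is then only one description, and the last term disappears. ∎

## D Proof of Theorem 2

**Lower bound.** Use the construction of Section 3.1 with $g=\lfloor d/4\rfloor-1$ and $L=\lfloor\log_2(k/d)\rfloor$, adding unused labels to reach $k$. For $C_0$ large enough, $L\ge26$ and $L\gtrsim\log k$.

Let $e_y$ be the standard basis of $\mathbb R^{\mathcal Y}$. Set $\phi(x,y)=e_y/2$ if $y$ is in the list of $x$ or $(x,y)$ is null, and $\phi(x,y)=0$ otherwise. Every distribution used in Appendix B has margin $1$ under $\theta^*=2\sum_{y\in G\cup\{\bot\}}e_y$, and $\|\theta^*\|_2^2\le4(g+1)\le d$. The proof of (1) therefore gives the claim.

**Two properties of the SVM.** The objective defining $J$ is $1$-strongly convex, and the losses are nonnegative. Hence, for $W'\subseteq W$,

$$\tfrac12\|\theta_W-\theta_{W'}\|_2^2\le J(W)-J(W').\tag{3}$$

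Both $\mu$ and $\ell$ are $1$-Lipschitz in $\theta$. Adding the strong convexity inequalities for $W$ and $W\setminus i$ gives $\|\theta_W-\theta_{W\setminus i}\|_2\le\kappa\le1/4$. So $\mu(\theta_{W\setminus i};z_i)<1/2$ implies $\ell(\theta_W;z_i)>1/4$, and

$$\#\{i\in W:\mu(\theta_{W\setminus i};z_i)<1/2\}\le4J(W)/\kappa.\tag{4}$$

**Voting.** On clean data $J\le d/2$. By (4) and exchangeability, the SVM with $\kappa=1/4$ trained on $u$ clean examples has expected error at most $8d/(u+1)$. Using it as the base learner in the voting argument of Appendix C gives error $\lesssim dm/n$.

**Sanitization.** Let $S=[n]$, let $W$ be the set chosen by Algorithm 2, and put $\Gamma=d/(2\kappa)+m$. Comparing $W$ with the candidate $S$ gives

$$\bar J(W)\le\kappa\Gamma,\qquad N-|W|\le\Gamma.\tag{5}$$

Comparing $W$ with the candidate $W\cap S$ gives $\bar J(W)-\bar J(W\cap S)\le\kappa m$. By (3), the displacement $\Delta=\hat\theta-\theta_{W\cap S\cap A}$ satisfies

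$$\mathbf E_A\|\Delta\|_2^2\le2\kappa m.\tag{6}$$

We next count margin errors outside $A$. Toggling whether $i\in A$ preserves the law of $A$, so

$$\mathbf E_A\#\{i\in W\setminus A:\mu(\hat\theta;z_i)<\tfrac12\}=\mathbf E_A\#\{i\in W\cap A:\mu(\theta_{(W\cap A)\setminus i};z_i)<\tfrac12\}\le4\Gamma,$$

by (4) and (5). Including the points outside $W$, the expected number of $i\in S\setminus A$ with $\mu(\hat\theta;z_i)<1/2$ is at most $5\Gamma$.

Now condition on $A$, and apply Lemma 2 with $\lambda=1$. A description is a pair $\omega=(R,\xi)$, where $R\subseteq S$ has at most $\Gamma$ elements and $\xi$ is a vector. Set

$$I_\omega=S\cap A,\qquad E_\omega=\{z:\mu(\theta_{(S\setminus R)\cap A}+\xi;\,z)\le1/4\}.$$

Let $\sigma^{-2}=32\ln(2kn)$. Under $\pi$, the set $R$ is uniform and, independently, $\xi\sim\mathcal N(0,\sigma^2I)$. Under $\nu$, we take $R=S\setminus W$ and $\xi\sim\mathcal N(\Delta,\sigma^2I)$. Then

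$$\mathrm{KL}(\nu\|\pi)\le\Gamma\ln(n+1)+\frac{\|\Delta\|_2^2}{2\sigma^2}.$$

Under $\nu$, the model defining $E_\omega$ is $\hat\theta$ plus centered Gaussian noise. For fixed $z$, this noise changes the margin by $1/4$ or more with probability at most $2ke^{-1/(32\sigma^2)}=1/n$. Hence $\mathbf E_\nu\,p^*(E_\omega)\ge\operatorname{err}(\hat\theta)-1/n$. Likewise, a point with margin at least $1/2$ under $\hat\theta$ lies in $E_\omega$ with probability at most $1/n$.

Taking expectations in Lemma 2 and using (6), we obtain

$$\mathbf E\big[|S\setminus A|\operatorname{err}(\hat\theta)\big]\lesssim\Gamma\ln n+\kappa m\ln(kn).$$

Since $\mathbf P[|S\setminus A|<n/4]\le e^{-n/8}$, the same bound holds for $n\,\mathbf E\operatorname{err}(\hat\theta)$. Choosing $\kappa=\min\{1/4,\sqrt{d\ln n/(m\ln(kn))}\}$ gives

$$n\,\mathbf E\operatorname{err}(\hat\theta)\lesssim(d+m)\ln n+\sqrt{dm\ln n\,\ln(kn)}\lesssim\big(d+m+\sqrt{dm\ln k}\big)\ln n.$$

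Using whichever of the two defenses has the smaller bound proves the theorem. ∎

## E Proof of Theorem 3

**The certificate.** Let $T=\lceil25\ln n\rceil$. A description is a list of $T$ entries, each either blank or a voter whose indices are all clean. Let $I_\omega$ collect these indices, so that $|I_\omega|\le TD$. Let $E_\omega$ be the set of examples on which fewer than $0.65T$ of the entries predict correctly, where blanks count as incorrect. Take $\pi$ uniform. The logarithm of the number of descriptions is

$$\Lambda=T\ln\big(1+(D+1)n^D\big)\lesssim d\log^2n.$$

Given any $\mathcal D_p$ and any spread $Q$, define $\nu$ by drawing $T$ independent voters from $Q$ and blanking those that contain a poisoned index. By the spread condition, each is blanked with probability at most $0.1$.

If $v_Q(z)\ge0.9$, each entry is correct on $z$ with probability at least $0.8$. If $f_Q$ errs on $z$, each entry is correct with probability at most $0.5$. Hoeffding's inequality, with $e^{-2T(0.15)^2}\le1/n$, gives

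$$\mathbf E_\nu\#\{i\in[n]:z_i\in E_\omega\}\le F(Q)+1,\qquad\mathbf E_\nu\,p^*(E_\omega)\ge\operatorname{err}(f_Q)-1/n.$$

Lemma 2 and the inequality $1/(1-e^{-\lambda})\le1+1/\lambda$ now yield

$$n\operatorname{err}(f_Q)\le TD+1+(1+\lambda)(F(Q)+1)+(1+1/\lambda)(\Lambda+Z).\tag{7}$$

The variable $Z$ depends only on the clean data, so (7) holds for all $\mathcal D_p$ and $Q$ at once. The tail bound on $Z$ proves (a).

**Existence of a good ens.** Fix $h\in\mathcal H$, and let $U$ be the set of clean indices that $h$ labels correctly. Put $u=10Dm\le n$. We claim that some spread $Q$ has $v_Q(z_i)<0.9$ for fewer than $u$ indices $i\in U$.

If $|U|<u$, any spread ensemble will do, and drawing indices uniformly from $[N]$ gives one. Otherwise, consider any distribution $w$ on $U$ with all $w_i\le1/u$. Drawing $D$ indices i.i.d. from $w$, together with a uniform seed, gives an ensemble that is spread because $D/u=1/(10m)$. By Lemma 1, this ensemble has

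$$\sum_iw_i\,v_Q(z_i)\ge1-\frac{800d}{D+1}\ge0.9.$$

The admissible $w$ and the spread $Q$ form compact convex sets, and the sum is bilinear. By the minimax theorem, a single spread $Q$ attains at least $0.9$ against every admissible $w$. The uniform distribution on any $u$ points of $U$ is admissible, which proves the claim.

The minimizer of $F$ therefore has $F(Q)\le(n-|U|)+m+u$, and so

$$\mathbf EF(Q)/n\le\operatorname{err}(h)+(10D+1)\epsilon.$$

Take expectations in (7) with $\lambda=\min\{1,\sqrt{d/n}\,\ln n\}$, using $F(Q)\le2n$ to bound the term $\lambda F(Q)$. If $\lambda=1$, the asserted bound is trivial. Taking the infimum over $h$ proves (b). ∎
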